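# Efficient Causal Analysis Is Equivalent to Propensity Score Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a treatment affects an outcome is a one-bit question, and one may hope that answering it is computationally easier than learning how the treatment was assigned. The Probably Approximately Correct Causal (PACC) framework of Wei, Jha and Page shows that learning a logistic propensity score is sufficient. We prove that learning is also necessary, in general models. When outcomes are unrestricted, any polynomial-time test whose power noticeably exceeds its size yields a polynomial-time learner for the propensity score. This holds for every family of covariate distributions and propensity scores that is closed under randomizing a small fraction of treatments. Relative to an oracle, the equivalence fails without this closure, and it also fails for constant effects. We then consider models that restrict outcomes and leave the covariate distribution free. Under simple closure conditions, every efficient test can be converted into subclassification on a learned, calibrated score. For Boolean treatment and outcome rules with a constant effect, efficient testing is equivalent to efficient doubly robust learning.

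## 1 Introduction

Causal conclusions in medicine and economics increasingly rest on observational records with many covariates. A typical analysis first fits a model of who receives treatment, and then uses it to compare treated and untreated patients. The fitted model is only a means to an end, yet fitting it can be the hardest computation in the study.

Wei, Jha and Page (2025) proposed PACC Analysis as a causal counterpart of PAC learning (Valiant, 1984), with limits on both data and time. They stress a difference between the two theories. A PAC learner must approximate a whole mechanism, whereas a causal learner needs only one feature of it, such as the presence of an edge. Their guarantee for propensity scores nevertheless begins by learning the whole treatment mechanism. This leaves a basic question about the framework: can an efficient algorithm discover a causal effect in a model that no efficient algorithm can learn?

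There are reasons to expect so. Matching and balancing methods do not explicitly fit a propensity score. Scalar functionals can sometimes be estimated from far fewer samples than learning requires (Kong & Valiant, 2018). An analyst also sees outcomes, which may carry information about the treatment mechanism.

We show that, apart from exceptions that we exhibit, these advantages save at most a polynomial amount of computation. The key construction starts from any guess at the propensity score and manufactures an outcome whose treatment effect is proportional to the $\chi^2$ error of that guess. A causal test therefore detects mistakes in the guess, and its responses can be used to correct them.

**Contributions.**

- In Section 4, we prove that weak detection, PACC discovery, effect estimation and propensity learning are polynomially equivalent when outcomes are unrestricted. The reduction preserves the covariate distribution. It extends to instrumental variables and transfers hardness results from learning theory to causal analysis.

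- In Section 4.4, we show by an oracle construction that the closure condition and the allowance for heterogeneous effects are both needed.

- In Section 5.1, we allow joint restrictions on treatment and outcome. The true propensity score may then be unlearnable, but subclassification on a learned score succeeds whenever any efficient method does.

- In Section 5.2, we prove a converse to double robustness for Boolean rules. Every efficient test yields strata in most of which the propensity score or the baseline risk is almost constant.

## 2 Efficient PACC Analysis

### 2.1 Instance Space and Causal Model

A record is a triple $(X,Z,Y)$, with covariates $X$ encoded by $O(d)$ bits, treatment $Z\in\{0,1\}$ and outcome $Y\in\{0,1\}$. We assume ignorability and consistency throughout.

**Definition 1** (Study and Model). *A study is a distribution $P=(Q,\pi,\mu_0,\mu_1)$ of records, where*

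$$X\sim Q,\qquad \pi(x)=\mathbb P(Z=1\mid x),\qquad \mu_z(x)=\mathbb P(Y=1\mid Z=z,x).$$

*Its average treatment effect and crude risk difference are*

$$\tau(P)=\mathbb E_Q[\mu_1-\mu_0],\qquad \Delta(P)=\mathbb P(Y=1\mid Z=1)-\mathbb P(Y=1\mid Z=0).$$

*A model $\mathcal M$ specifies, for each $d$, a set of studies with $\eta\le\pi\le1-\eta$. Here $\eta\le1/4$ is known and $1/\eta$ is polynomial in $d$.*

### 2.2 Causal Concept

An algorithm is *efficient* if its time and sample size are polynomial in $d$, $1/\delta$ and $1/\epsilon$. Any function it outputs must be evaluable in such time.

**Definition 2** (Discovery and Estimation). *A model is efficiently discoverable if an efficient algorithm, with probability at least $1-\epsilon$ in every study of the model, outputs $1$ when $\tau\ge\delta$ and $0$ when $\mu_0=\mu_1$. It is efficiently estimable if an efficient algorithm estimates $\tau$ to within $\delta$ with that probability.*

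This is the $\delta$-dependence concept of Wei et al. The algorithm knows the model and sees only the sample. Their general template also supplies the two candidate mechanisms, but none of their three concrete algorithms uses that input.

For a test $T$ that reads $n$ records, $T(P)$ denotes its probability of outputting $1$ on $n$ independent records from $P$. Tests are clocked, so they halt on every input. Biased coins are simulated from fair bits with exponentially small error, which the slack in our inequalities absorbs.

### 2.3 Propensity Learning

An *example of $p$ under $Q$* is a pair $(X,W)$ with $X\sim Q$ and $W\mid X\sim\mathrm{Bernoulli}(p(X))$.

**Definition 3** (Treatment Model). *A treatment model $\mathcal T$ specifies, for each $d$, a set of pairs $(Q,\pi)$ with $\eta\le\pi\le1-\eta$. It is efficiently learnable if an efficient algorithm, given examples of $\pi$ under $Q$ for any such pair, outputs $h$ with $\mathbb E_Q(h-\pi)^2\le\delta$ with probability at least $1-\epsilon$. We write $\mathcal M(\mathcal T)$ for the model with $(Q,\pi)\in\mathcal T$ and arbitrary $\mu_0,\mu_1$.*

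This is the learning of probabilistic concepts (Kearns & Schapire, 1994). The hypothesis need not belong to the model. The definition covers a single known covariate distribution, all distributions, and every case in between.

## 3 Related Work

### 3.1 PAC Learning

Vadhan (2017) and Kothari and Livni (2018) showed that learning is equivalent to distinguishing structured labels from random ones. Their proofs use the hybrid argument of Yao (1982) and boosting, and they are our closest methodological predecessors.

Our Lemma 1 is a many-sample form of the construction behind multicalibration and outcome indistinguishability (Hébert-Johnson et al., 2018; Dwork et al., 2021). Lemma 2 is in the spirit of the multicalibrated partitions of Casacuberta et al. (2024). We claim no novelty for this machinery. The new step is to build, from a single noisy label per patient, studies that lie inside the causal model and whose effect or confounding measures what remains unlearned.

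### 3.2 Causal Inference

That learning suffices for causal inference is well established. Examples include double machine learning (Chernozhukov et al., 2018), universal adaptability (Kim et al., 2022), the guarantees for general concept classes of Cai et al. (2025), and the results of Wei et al.

Known converses are mainly statistical. Robins and Ritov (1997) showed that estimators which ignore the propensity score cannot be uniformly consistent over unrestricted outcome models. Structure-agnostic theory determines the best rates obtainable from nuisance learners of given quality (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024; Gu et al., 2026). Its lower bounds use perturbations under which the observed density is linear, as our Equation (2) does. These results do not turn an arbitrary causal algorithm into an efficient learner.

Computational hardness is known for particular causal tasks, such as learning interventional marginals of Bayesian networks (Bhattacharyya et al., 2022). We know of no earlier equivalence that applies model by model.

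### 3.3 Hypothesis Testing

Shah and Peters (2020) proved that, with continuous covariates and no further restrictions, a valid conditional independence test has no power beyond its level. Theorem 2 gives a computational counterpart for restricted models, in which a polynomial sample may contain ample information.

## 4 From Causal Discovery to Propensity Learning

### 4.1 Preliminaries

The *$\rho$-dilution* of a function $p$ is $(1-\rho)p+\rho/2$. It is the propensity score obtained when a fraction $\rho$ of treatment decisions is replaced by coin flips.

**Assumption 1** (Closure under Dilution). *For some known $\rho\le1/2$ with $1/\rho$ polynomial in $d$, the set $\mathcal T$ is closed under replacing $\pi$ by its $\rho$-dilution.*

**Example 1.** *Assumption 1 holds for decision trees with free leaf probabilities, networks with a linear output layer, single-index models with unknown link, and convex classes containing the constant $1/2$.*

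### 4.2 The Equivalence

The reduction concerns one covariate distribution and one treatment mechanism at a time. It does not use Assumption 1.

**Theorem 1.** *Let $Q$ be any distribution, $p$ any $[0,1]$-valued function, and $\pi$ the $\rho$-dilution of $p$, where $0<\rho\le1/2$. Let $T$ read $n$ records, and suppose that*

$$T(Q,\pi,\mu_0,\mu_1)\ \ge\ T(Q,\pi,\tfrac12,\tfrac12)+\gamma\qquad\text{whenever }\mu_1\ge\mu_0\text{ and }\tau\ge\delta. \tag{1}$$

*Then Algorithm 1 uses $\widetilde O(n^4/\gamma^4)$ examples of $p$ under $Q$ and, with probability at least $1-\epsilon$, outputs $h$ with*

$$\mathbb E_Q(h-p)^2\le4\delta/\rho .$$

*Its running time, and the time to evaluate $h$, are polynomial in $d$, $n$, $1/\gamma$, $\log(1/\epsilon)$, the bit length of $\rho$, and the running time of $T$.*

Condition (1) is weak. The test need only have a slight advantage in telling an effect that has the same sign for every patient from an outcome that is pure noise.

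The construction is as follows. Given a guess $h$ and an example $(x,w)$, put

$$r_1=(1-\rho)w+\rho/2,\quad r_0=1-r_1,\qquad g_1=(1-\rho)h(x)+\rho/2,\quad g_0=1-g_1 .$$

For $s\in\{0,\rho/4\}$, generate a treatment and an outcome by

$$\mathbb P(Z=z,Y=y\mid x,w)=\frac{r_z}{2}-s\,(2y-1)\,g_z\,(r_1-g_1). \tag{2}$$

The resulting study has propensity score $\pi$ and conditional effect

$$\mu_1-\mu_0=s\,\frac{(\pi-g_1)^2}{\pi(1-\pi)}. \tag{3}$$

If $h$ is inaccurate, the test must therefore separate $s=\rho/4$ from $s=0$. If $w$ is drawn from $h$ instead of $p$, the two values of $s$ give the same distribution. So the test separates real labels from labels drawn from $h$, and this gives a direction in which to improve $h$. The full proof is in Appendix A.2.

---

**Algorithm 1** Propensity Learning from a Causal Test

**Requirements:** A test $T$ on $n$ records; parameters $\rho,\gamma,\epsilon$.

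**Input:** Examples of $p$ under $Q$.

**Step 1: Probes.** For $s\in\{0,\rho/4\}$, let $R_s$ convert $n$ triples $(x,h(x),w)$ into records by Equation (2) and run $T$.

**Step 2: Correction.** Start from $h\equiv1/2$ and apply the updates of Lemma 1 to the two probes, with tolerance $\gamma/3$.

**Output:** The final $h$.

**Guarantee:** Under (1), $\mathbb E_Q(h-p)^2\le4\delta/\rho$ with probability at least $1-\epsilon$.

---

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

1. *An efficient test satisfies (1) for all $(Q,\pi)\in\mathcal T$, with $1/\gamma$ polynomial in $d$ and $1/\delta$.*
2. *$\mathcal M(\mathcal T)$ is efficiently discoverable.*
3. *$\mathcal M(\mathcal T)$ is efficiently estimable.*
4. *$\mathcal T$ is efficiently learnable.*

The proof is in Appendix A.3. In these models, no method of matching, balancing or regression can succeed in polynomial time unless propensity weighting does. The weights can moreover be learned without seeing any outcome.

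### 4.3 Consequences

The first corollary requires no closure assumption.

**Corollary 1.** *(a) If $\mathcal M(\mathcal T)$ is efficiently discoverable, then $\mathcal T$ is efficiently learnable from exact values $(X,\pi(X))$.*

*(b) Suppose that treatment follows a guideline $c$ from a Boolean class $\mathcal C$ with probability $3/4$, so that $\pi=1/4+c/2$. If statement 1 of Theorem 2 holds, then $\mathcal C$ is efficiently PAC learnable under the same covariate distributions.*

Daniely and Vardi (2021) assume that Goldreich's local generator, with a suitable predicate, is pseudorandom at every polynomial stretch. They prove that DNF formulas with $\omega(1)$ terms and intersections of $\omega(1)$ halfspaces are then not efficiently PAC learnable, even improperly. Under their assumption, no efficient causal test has a uniformly noticeable advantage for such guidelines. This is so even though ignorability holds, all propensities are $1/4$ or $3/4$, and polynomially many records suffice with unlimited computation.

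For instrumental variables, let $D$ be a binary instrument that is ignorable given $X$ and satisfies exclusion and monotonicity. Let $\mathcal T$ describe the distribution of $(X,D)$, and leave compliance and outcomes unrestricted.

**Corollary 2.** *Under Assumption 1, one can efficiently distinguish "treatment affects nobody" from "the share of compliers and their average effect are both at least $\delta$" if and only if $\mathcal T$ is efficiently learnable.*

Both corollaries are proved in Appendix A.3.

### 4.4 Limits of the Equivalence

The preceding reductions remain valid when all algorithms have access to an oracle. The next theorem shows that no proof of this kind can remove Assumption 1 or restrict attention to constant effects.

**Theorem 3.** *Relative to some oracle, there are treatment models $\mathcal T_1\subseteq\mathcal T_2$, neither efficiently learnable, such that:*

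1. *$\mathcal M(\mathcal T_1)$ is efficiently estimable;*
2. *$\mathcal T_2$ satisfies Assumption 1, and the submodel of $\mathcal M(\mathcal T_2)$ with $\mu_1-\mu_0$ constant is efficiently estimable.*

By Theorem 2, heterogeneous effects in $\mathcal M(\mathcal T_2)$ cannot even be weakly detected. Relative to this oracle, assuming a constant effect thus turns an intractable problem into a tractable one. The construction, in Appendix A.4, borrows an idea from computational wiretap coding (Ishai et al., 2022): a secret is released to anyone who shows knowledge that one noisy label cannot supply.

## 5 Analyzing Models That Restrict the Outcome

### 5.1 Subclassification

If the outcome regression is linear, effects can be estimated efficiently however complicated the propensity score is. Theorem 2 therefore cannot hold verbatim for every model. A form of the propensity score method is nevertheless still universal.

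**Assumption 2** (Closed Model).

1. *Membership in $\mathcal M$ places no restriction on $Q$.*
2. *$\mathcal M$ contains the studies with constant $\pi\in[\eta,1-\eta]$ and $\mu_0=\mu_1=1/2$.*
3. *For constants $m_0,m_1\in[0,1]$ and $\sigma\in\{-1,1\}$, $\mathcal M$ is closed under replacing both $\mu_z$ by $\frac12+\frac\sigma2(\mu_z-m_z)$.*

This allows linear, tree and network outcome classes with a free scale and intercept. It also allows joint restrictions, such as a constant effect or a representation shared by treatment and outcome.

For a set $S$ of covariate values, let $P_S$ be the study conditioned on $X\in S$. For a partition $\mathcal S$, the subclassification estimand (Cochran, 1968; Rosenbaum & Rubin, 1984) is

$$\Delta_{\mathcal S}=\sum_{S\in\mathcal S}Q(S)\,\Delta(P_S).$$

**Theorem 4.** *Under Assumption 2, the following are equivalent.*

1. *$\mathcal M$ is efficiently discoverable.*
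2. *$\mathcal M$ is efficiently estimable.*
3. *An efficient algorithm outputs a score $e(x)$ with $O(1/(\eta\delta))$ values such that, with probability at least $1-\epsilon$,*

$$\mathbb E\big|\mathbb P(Z=1\mid e(X))-e(X)\big|\le\delta\qquad\text{and}\qquad|\Delta_{\mathcal S(e)}-\tau|\le\delta,$$

*where $\mathcal S(e)$ is the partition into level sets of $e$.*

The score need not approximate $\pi$, and it is learned with the help of outcomes. The number of strata depends on neither $d$ nor the complexity of the model.

---

**Algorithm 2** Subclassification from a Causal Test

**Requirements:** A test $T$ for $\mathcal M$ with threshold $\delta/8$ and error probability $1/4$.

**Input:** Records from a study in $\mathcal M$.

**Step 1: Partition.** By Lemma 2, learn strata within which $T$ cannot tell whether covariates have been shuffled among patients.

**Step 2: Merge.** Estimate the treatment rate of each stratum and round it to a grid in $[\eta,1-\eta]$ of spacing $\eta\delta/16$.

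**Output:** The rounded rate $e(x)$ of the stratum containing $x$.

**Guarantee:** Statement 3 of Theorem 4.

---

To see why this works, take a stratum and recenter the outcome in each arm so that the crude difference vanishes. Shuffling then gives a study with no effect. If confounding remained, the unshuffled study would have an effect, and $T$ would tell the two apart. Appendix B.2 gives the details.

### 5.2 Doubly Robust Methods

Theorem 4 allows positive and negative confounding to cancel within a stratum. Doubly robust methods rely on something stronger, a small product of the two nuisance errors. For Boolean rules, this stronger property is also necessary.

For nonempty classes $\mathcal C,\mathcal C'$ of $\{0,1\}$-valued functions, let $\mathcal B(\mathcal C,\mathcal C')$ contain all studies with arbitrary $Q$ and

$$\pi=\alpha+\beta c,\qquad \mu_z=\alpha'+\beta'c'+\tau z,\qquad c\in\mathcal C,\ c'\in\mathcal C'.$$

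The coefficients are unknown, subject to $\eta\le\pi\le1-\eta$ and $0\le\mu_z\le1$. This model satisfies Assumption 2.

**Theorem 5.** *For $\mathcal B(\mathcal C,\mathcal C')$ the following are equivalent, with each guarantee holding with probability at least $1-\epsilon$.*

1. *The model is efficiently discoverable.*
2. *An efficient algorithm outputs a partition $\mathcal S$ with polynomially many strata such that*
$$\sum_{S\in\mathcal S}Q(S)\operatorname{Var}(\pi\mid S)\operatorname{Var}(\mu_0\mid S)\le\delta .$$
3. *An efficient algorithm outputs $\hat\pi,\hat\mu_0,\hat\mu_1$ such that*
$$\mathbb E_Q\big[\,|\hat\pi-\pi|\,\big(|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|\big)\big]\le\delta .$$

The proof is in Appendix B.3. If both rules vary within a stratum, we use the observed labels to sample a subpopulation in which the rules are correlated. That subpopulation is confounded, which the construction of the strata excludes.

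When $\mathcal C=\mathcal C'$, examples $(x,c(x))$ let us simulate $\pi=\mu_0=\mu_1=1/4+c/2$. Statement 2 then gives $\sum_SQ(S)\operatorname{Var}(c\mid S)^2\le16\delta$, so the majority label in each stratum predicts $c$ with total error at most $8\sqrt\delta$. Thus the DNF and halfspace models of Section 4.3 are not efficiently discoverable, under the same assumption, even when the effect is constant and the outcome rule comes from the same class.

## 6 Conclusions and Future Work

PACC Analysis asks for less than PAC learning, but in the models of Theorems 2, 4 and 5 every efficient causal test contains a learner. It learns the propensity score when outcomes are unrestricted, a valid subclassification in closed models, and a doubly robust pair of predictors for Boolean rules.

Our reductions have large polynomial overhead, and we do not know the optimal exponents. We also leave open whether Theorem 3 holds without an oracle under a standard assumption, and how far Theorem 5 extends beyond two-valued rules. Finally, our constructions do not cover case-only sampling, so the corresponding question for self-controlled case series remains open.

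## Appendix A: Proofs for Section 4

### A.1 Learning a Forecaster That Fools Given Probes

Let the label $W$ take at most four values, and let $\Sigma$ be the simplex of distributions on them. Write $p(x)\in\Sigma$ for the law of $W$ given $X=x$. A *forecaster* is a function $h$ from covariates to $\Sigma$.

A *probe* is a randomized algorithm that reads at most $n$ independent triples $(x,h(x),w)$, with $x\sim Q$, and outputs a bit. A triple is *real* if $w\sim p(x)$ and *synthetic* if $w\sim h(x)$. The probe's *advantage* is its probability of outputting $1$ on real triples minus that on synthetic triples.

**Lemma 1.** *Given $J$ probes and a tolerance $\theta$, one can learn, with probability at least $1-\epsilon$, a forecaster for which every advantage has absolute value at most $\theta$. This uses $\widetilde O(n^4/\theta^4)$ examples. Learning and evaluation take time polynomial in $d,n,J,1/\theta,\log(1/\epsilon)$ and the running time of the probes.*

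*Proof.* Put $a=\theta/(8n)$ and start with the uniform forecaster. In each round, use fresh examples to estimate all advantages to within $\theta/4$. If all estimates have absolute value at most $3\theta/4$, stop. Otherwise we have found a probe whose advantage, after complementing its output if necessary, is at least $\theta/2$. Pad it to read exactly $n$ triples.

Choose $i$ uniformly from $\{1,\dots,n\}$. Fill the positions before $i$ with real triples and those after $i$ with synthetic triples, and fix the probe's coins at random. Let $f(x,w)\in\{0,1\}$ be its output when position $i$ holds $(x,h(x),w)$. Define

$$G(f)=\mathbb E_Q\langle f(x,\cdot),\,p(x)-h(x)\rangle .$$

The sum over $i$ telescopes, so $\mathbb E\,G(f)\ge\theta/(2n)=4a$. Since $G\le1$, we have $G(f)\ge3a$ with probability at least $a$. Draw $\widetilde O(1/a)$ such functions, and estimate their values of $G$ to within $a$ on a common fresh sample of size $\widetilde O(1/a^2)$. With high probability, the function with the largest estimate has $G(f)\ge a$.

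Replace $h(x)$ by the Euclidean projection of $h(x)+(a/4)f(x,\cdot)$ onto $\Sigma$. Projection does not increase the distance to $p(x)$, and $\|f(x,\cdot)\|^2\le4$. The potential $\mathbb E_Q\|p-h\|^2$ therefore falls by at least $a^2/2-a^2/4=a^2/4$.

Round the new forecast to a dyadic point of $\Sigma$ within distance $a^2/32$. This raises the potential by at most $a^2/8$. The potential lies in $[0,2]$, so there are at most $16/a^2$ updates. Each round uses $\widetilde O(1/a^2)$ examples. Hoeffding's inequality and a union bound control all failures at logarithmic cost.

The other $n-1$ triples in $f$ are stored constants. Hence the new forecast at $x$ is computed from the old forecast at $x$ by at most four runs of a probe, and evaluation time grows additively over rounds. ∎

### A.2 Proof of Theorem 1

Equation (2) defines a distribution. Indeed, $r_z/2\ge\rho/4\ge s$ and $|g_z(r_1-g_1)|\le1$, and the four entries sum to one.

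Write $\pi_1=\pi$ and $\pi_0=1-\pi$. For a real label, $\mathbb E[r_z\mid x]=\pi_z$. Since (2) is affine in $r_1$, the resulting study has propensity $\pi$ and

$$\mu_z=\frac12-s\,(\pi-g_1)\frac{g_z}{\pi_z}.$$

The identity $g_0/\pi_0-g_1/\pi_1=(\pi-g_1)/(\pi_0\pi_1)$ gives (3).

For $s=0$ this is the study $(Q,\pi,\frac12,\frac12)$. For $s=\rho/4$ it satisfies $\mu_1\ge\mu_0$ and

$$\tau\ \ge\ \rho\,\mathbb E_Q(\pi-g_1)^2=\rho(1-\rho)^2\,\mathbb E_Q(p-h)^2\ \ge\ \frac\rho4\,\mathbb E_Q(p-h)^2. \tag{4}$$

For a synthetic label, $\mathbb E[r_1\mid x]=g_1$, so the term containing $s$ averages to zero. The two probes thus have the same output distribution on synthetic triples. For the $h$ returned by Lemma 1, their probabilities of outputting $1$ on real triples consequently differ by at most $2\gamma/3$. By (1), the study with $s=\rho/4$ must have $\tau<\delta$. Equation (4) completes the proof. ∎

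### A.3 Proofs of Theorem 2 and the Corollaries

*Theorem 2.* The implications $3\Rightarrow2\Rightarrow1$ are immediate.

For $1\Rightarrow4$, let $(Q,p)\in\mathcal T$. Its dilution lies in $\mathcal T$, so Theorem 1 applies. The test with threshold $\rho\delta/4$ gives squared error at most $\delta$.

For $4\Rightarrow3$, learn $h$ with squared error at most $(\eta\delta/4)^2$ and clip it to $[\eta,1-\eta]$. The statistic

$$\frac{ZY}{h(X)}-\frac{(1-Z)Y}{1-h(X)}$$

has absolute value at most $1/\eta$. Its bias is at most $(2/\eta)\mathbb E_Q|h-\pi|\le\delta/2$. Average it over fresh records. ∎

*Corollary 1.* For (a), $\pi$ is the $\eta$-dilution of $p=(\pi-\eta/2)/(1-\eta)\in[0,1]$. Exact values of $\pi$ let us generate examples of $p$. Apply Theorem 1 and dilute its output.

For (b), $\pi$ is the $\frac12$-dilution of $c$. Apply Theorem 1 with $p=c$. Thresholding $h$ at $1/2$ gives classification error at most $4\mathbb E_Q(h-c)^2$. ∎

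*Corollary 2.* Under perfect compliance the problem is discovery in $\mathcal M(\mathcal T)$, so learning is necessary by Theorem 2. Conversely, learning lets us estimate the average effect of $D$ on $Y$. This equals the share of compliers times their average effect (Imbens & Angrist, 1994). It is zero under the null and at least $\delta^2$ under the alternative. ∎

### A.4 Proof of Theorem 3

**The models.** For each $d$ and each name $a\in\{0,1\}^d$, independently draw a uniform password $k_a\in\{0,1\}^d$ and a uniform function $f_a:\{0,1\}^d\to\{-1,0,1\}$. A member of $\mathcal T_2$ has covariates $(a,x)$, with $a$ fixed and $x$ uniform, and propensity $\frac12+\beta f_a(x)$ for some $0\le\beta\le\frac14$. This model satisfies Assumption 1. Let $\mathcal T_1$ be the part with $\beta=\frac14$.

**The oracle.** For functions of $f\in\{-1,0,1\}$, let $\langle\cdot,\cdot\rangle$ be the inner product under the uniform distribution. Put

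$$\ell_1=\tfrac12+\tfrac f4,\quad \ell_0=\tfrac12-\tfrac f4,\qquad \psi=\tfrac{3f^2-2}{2},\quad b_1=\tfrac{3f-1}{4},\quad b_0=\tfrac{-3f-1}{4}.$$

Call $\psi,-\psi,b_0,b_1$ the *bets*. They take values in $[-1,1]$. Direct calculation gives three facts:

- $\langle b,\ell_z\rangle\le0$ for every bet $b$ and both $z$.
- $\psi$ and $b_z$ span the orthogonal complement of $\ell_z$.
- $\psi$ is orthogonal to affine functions, and $f\psi=f/2$.

On a query $(a,k,x)$, the oracle returns $f_a(x)$ if $k=k_a$. On a query consisting of $a$, a bet $b$ and distinct points $x_1,\dots,x_m$ with $m\ge1$, it returns $k_a$ if $\sum_i b(f_a(x_i))\ge\sqrt{2dm}$. In all other cases it returns $\bot$.

**Estimation.** By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $d$, every $f_a$ takes each value with frequency within $2^{-d/3}$ of $1/3$. Let $\zeta$ be a small constant multiple of $\delta$, and draw $n\ge1/\zeta$ records, where $n$ is a sufficiently large polynomial in $d,1/\zeta,1/\epsilon$.

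If $d$ is one of the finitely many exceptional lengths, or $2^{d/3}\le n/\epsilon$, find the password by exhaustive search in polynomial time. Otherwise the sampled points are distinct with high probability. For each $(z,y)$ and each bet, submit the points with $(Z,Y)=(z,y)$.

If the password is obtained, subclassify on $f_a$. This is valid because $\pi$ is a function of $f_a$. If it is not obtained, report the empirical crude difference. In that case, on the event that all sixteen empirical averages are accurate,

$$\mathbb E\big[b(f_a(x))\,\mathbf 1\{Z=z,Y=y\}\big]\le\zeta\qquad\text{for all }b,z,y. \tag{5}$$

We show that (5) implies $|\Delta-\tau|=O(\zeta)$. Treating $f_a(x)$ as exactly uniform costs $O(\zeta)$. Put $m_z(f)=\mathbb E[\mu_z\mid f_a(x)=f]$.

In $\mathcal M(\mathcal T_1)$, (5) bounds both $\langle b,\ell_zm_z\rangle$ and $\langle b,\ell_z(1-m_z)\rangle$ from above by $O(\zeta)$. For $b\in\{\psi,b_z\}$ they sum to zero, so both are $O(\zeta)$ in absolute value. Hence $\ell_zm_z$ is within $O(\zeta)$ of a multiple of $\ell_z$. Each $m_z$ is therefore constant up to $O(\zeta)$, which gives the claim.

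In $\mathcal M(\mathcal T_2)$ with a constant effect,

$$\mathbb E[(Z-\tfrac12)Y\mid f]=\beta f\,m_0(f)+\tau\pi/2 .$$

It follows that

$$\Delta-\tau=4\beta\langle f,m_0\rangle=8\,\mathbb E[\psi(f)(Z-\tfrac12)Y].$$

The last quantity is $O(\zeta)$ by (5) with the bets $\pm\psi$.

**No learner.** Fix a polynomial-time learner, a name $a$ of length $d$, and the oracle at all other names. Take $\beta=1/4$ and $\delta=\epsilon=1/100$. Run the learner and evaluate its hypothesis, clipped to $[0,1]$, at a fresh point. Consider a modified run in which every query with name $a$ receives $\bot$.

Except with probability $\mathrm{poly}(d)2^{-d}$, the sampled points and the fresh point are distinct. Condition on them, on the labels and on the learner's coins. All queries in the modified run are then fixed, and $k_a$ is uniform. The values $f_a(x)$ are independent, each with a law that is uniform or proportional to some $\ell_z$.

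Every bet therefore has nonpositive conditional mean. By Hoeffding's inequality, each betting query would have succeeded with probability at most $e^{-d}$. Each password guess would have succeeded with probability $2^{-d}$. So the real and modified runs agree with probability $1-o(1)$.

In the modified run, the prediction is independent of $f_a$ at the fresh point. The real expected squared error is thus at least $\operatorname{Var}(f/4)-o(1)=1/24-o(1)$. A learner meeting its guarantee has expected squared error at most $1/50$. For large $d$, the guarantee therefore fails with probability at least $1/50$ over $(k_a,f_a)$, whatever the rest of the oracle is.

Choose lengths growing so quickly that a run at one length cannot query the next. The conditional bound shows that the learner almost surely fails at one of them. There are countably many learners, so almost every oracle has all the required properties. ∎

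## Appendix B: Proofs for Section 5

### B.1 Regular Strata

In this appendix the label is $W=(Z,Y)$. A *filter* is a nonnegative matrix $\Phi(w'\mid w)$ whose row sums lie in $[\frac12,1]$. It changes a record $(x,w)$ to $(x,w')$ with probability $\Phi(w'\mid w)$ and discards it with the remaining probability. Let $\Phi P$ be the law of a retained record.

Let $\bar P_S$ be the *shuffled* study, in which $X$ and $W$ are independent and have the same marginals as under $P_S$. Call $S$ *regular* for $T$ if

$$|T(\Phi P_S)-T(\Phi\bar P_S)|\le\tfrac14\qquad\text{for every filter }\Phi .$$

**Lemma 2.** *For any test $T$ on $n$ records, one can learn a partition with $O(n^3)$ strata such that, with probability at least $1-\epsilon$, the irregular strata have total mass at most $\zeta$. Learning and evaluation take time polynomial in $d,n,1/\zeta,\log(1/\epsilon)$ and the running time of $T$.*

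*Proof.* We use one elementary fact. If two measures of mass at least $1/2$ are within $\ell_1$ distance $t$, their normalizations are within total variation $2t$. The corresponding values of $T$ then differ by at most $2nt$.

Put $b=1/(100n)$. Divide $\Sigma$ into $L=O(b^{-3})$ cells of $\ell_1$ diameter at most $b$. Take a rational grid of $O(b^{-16})$ filters such that every filter is within $\ell_1$ distance $b$, row by row, of a grid filter. Apply Lemma 1, with tolerance $\theta=b\zeta/L$, to two kinds of probes.

- For each cell and label value, a probe reads one triple and reports whether the forecast is in that cell and the label has that value.
- For each cell and grid filter, a probe reads $\lceil200nL/\zeta\rceil$ triples. It keeps those with forecast in the cell, applies the filter, and runs $T$ on the first $n$ surviving records. It outputs $0$ if there are fewer than $n$.

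The strata are the preimages of the cells under the resulting $h$. Those of mass below $\zeta/L$ have total mass at most $\zeta$. Let $S$ be any other stratum, and let $P^h_S$ be its study with synthetic labels.

For a probe of the second kind, each triple survives with probability at least $\zeta/(2L)$. By Markov's inequality for the waiting time, there are too few survivors with probability at most $1/100$. Thus, for each grid filter,

$$|T(\Phi P_S)-T(\Phi P_S^h)|\le\theta+\tfrac2{100}\le\tfrac3{100}.$$

The probes of the first kind give $\|\mathbb P(W=\cdot\mid S)-\mathbb E[h\mid S]\|_1\le4b$. The forecast varies by at most $b$ on $S$, so $\|P_S^h-\bar P_S\|_1\le5b$. Before normalization, filtering does not increase $\ell_1$ distance. Replacing $P_S^h$ by $\bar P_S$ therefore costs at most $10nb$.

Passing to an arbitrary filter costs at most $2nb$ on each side. The total is at most $0.03+14nb<1/4$. ∎

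**Lemma 3.** *Under Assumption 2, let $T$ be a test for $\mathcal M$ with threshold $\delta_0$ and error probability $1/4$. If $S$ is regular and $\Phi$ is a filter with $\Phi P_S\in\mathcal M$, then*

$$|\tau(\Phi P_S)-\Delta(\Phi P_S)|<2\delta_0 .$$

*Proof.* Let $m_z=\mathbb P(Y=1\mid Z=z)$ under $\Phi P_S$. Let $\Psi_+$ keep $Y$ with probability $1/2$ and otherwise replace it by a $\mathrm{Bernoulli}(1-m_Z)$ draw. Let $\Psi_-$ do the same and then flip the result. These operations send $\mu_z$ to $\frac12\pm\frac12(\mu_z-m_z)$, and both compositions $\Psi_\pm\Phi$ are filters.

A filter looks only at $W$. Hence $\Phi\bar P_S$ has independent covariates and labels, with the same label distribution as $\Phi P_S$. It follows that $\Psi_\pm\Phi\bar P_S$ has constant propensity in $[\eta,1-\eta]$ and $\mu_0=\mu_1=1/2$. This is a null study in $\mathcal M$, on which $T$ outputs $1$ with probability at most $1/4$.

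Regularity gives $T(\Psi_\pm\Phi P_S)\le1/2$. These two studies lie in $\mathcal M$, so their effects must be less than $\delta_0$. Their effects are $\pm\frac12\big(\tau(\Phi P_S)-\Delta(\Phi P_S)\big)$. ∎

### B.2 Proof of Theorem 4

The implication $2\Rightarrow1$ is immediate. For $3\Rightarrow2$, estimate $\Delta_{\mathcal S(e)}$ from fresh records. There are polynomially many strata, and each arm has conditional probability at least $\eta$, so a polynomial sample suffices.

For $1\Rightarrow3$, apply Lemmas 2 and 3 with $\delta_0=\zeta=\delta/8$ and the identity filter. Since $\tau=\sum_SQ(S)\tau(P_S)$,

$$|\Delta_{\mathcal S}-\tau|\le2\delta_0+2\zeta=\delta/2 .$$

Let $q(x)$ be the true treatment rate of the stratum containing $x$, and put $t=\eta\delta/16$. With polynomially many fresh records, Step 2 of Algorithm 2 gives $\mathbb E|e-q|\le2t$ with high probability. Put $\bar e=\mathbb P(Z=1\mid e(X))=\mathbb E[q\mid e]$. Jensen's inequality gives $\mathbb E|\bar e-e|\le2t$, which proves calibration. It also follows that $\mathbb E|\bar e-q|\le4t$.

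Subclassification equals weighting by stratum treatment rates:

$$\Delta_{\mathcal S}=\mathbb E\Big[\frac{ZY}{q}-\frac{(1-Z)Y}{1-q}\Big].$$

The same formula with $\bar e$ in place of $q$ gives $\Delta_{\mathcal S(e)}$. Both functions are constant on the original strata, so the treated terms differ by at most

$$\mathbb E\big[q\,|1/\bar e-1/q|\big]\le4t/\eta .$$

The control terms satisfy the same bound. Hence $|\Delta_{\mathcal S(e)}-\tau|\le\delta/2+8t/\eta=\delta$. ∎

### B.3 Proof of Theorem 5

Fix a stratum $S$, and write $\mathbb E_S$ for expectation conditional on it. Put

$$u=\pi-\mathbb E_S\pi,\quad v=\mu_0-\mathbb E_S\mu_0,\qquad B=\mathbb E_Su^2,\quad B'=\mathbb E_Sv^2,\quad r=\mathbb E_S[uv].$$

**$1\Rightarrow2$.** Apply Lemma 2 to a test with threshold $\delta_0$ and error probability $1/4$, and suppose that $S$ is regular. We show that $BB'=O(\delta_0)$.

On the support of $Q(\cdot\mid S)$, the function $u$ takes at most two values $u_-\le0\le u_+$. Expanding $(u-u_-)(u-u_+)=0$, and doing the same for $v$, gives

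$$u^2=Au+B,\qquad v^2=A'v+B',\qquad |A|,|A'|\le1,\quad B,B'\le\tfrac14 . \tag{6}$$

Define two functions of the label by

$$U=Z-\mathbb E_S\pi,\qquad V=Y-\tau Z-\mathbb E_S\mu_0 .$$

Both lie in $[-1,1]$, because $\tau z+\mathbb E_S\mu_0=\mathbb E_S\mu_z\in[0,1]$. Since $\mathbb E[V\mid X,Z]=v$, the conditional means of $U$, $V$ and $UV$ given $X$ are $u$, $v$ and $uv$.

Let $\lambda=1/20$, $\tilde z=2z-1$ and $\tilde y=2y-1$. For $t\in\{0,\lambda\}$, define

$$\Phi_t(z,y\mid W)=\tfrac3{16}\Big[(1+\lambda\tilde zU)(1+\lambda\tilde yV)+t\big(U+\lambda\tilde z(AU+B)\big)\big(V+\lambda\tilde y(A'V+B')\big)\Big].$$

The bracket differs from $1$ by at most $2\lambda+\lambda^2+\lambda(1+\frac54\lambda)^2<\frac13$, so $\Phi_t$ is a filter. Its coefficients are unknown to the learner. This causes no difficulty, because regularity holds for every filter.

The bracket is affine in each of $U$ and $V$. Taking conditional expectations and using (6),

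$$\mathbb E[\Phi_t(z,y\mid W)\mid X]=\tfrac3{16}(1+tuv)(1+\lambda\tilde zu)(1+\lambda\tilde yv).$$

Thus $\Phi_tP_S$ has covariate law $Q_t$ proportional to $(1+tuv)\,Q(\cdot\mid S)$, propensity $(1+\lambda u)/2$, and $\mu_0=\mu_1=(1+\lambda v)/2$. It belongs to the model and has no effect. Its crude difference is $\operatorname{Cov}(Z,Y)/\operatorname{Var}(Z)$, whose absolute value is at least $\lambda^2|\operatorname{Cov}_{Q_t}(u,v)|$. By Lemma 3,

$$|\operatorname{Cov}_{Q_t}(u,v)|\le2\delta_0/\lambda^2\qquad\text{for }t\in\{0,\lambda\}. \tag{7}$$

Taking $t=0$ gives $|r|=O(\delta_0)$. By (6),

$$\mathbb E_S[u^2v]=Ar,\qquad \mathbb E_S[uv^2]=A'r,\qquad \mathbb E_S[u^2v^2]=AA'r+BB'.$$

Consequently,

$$\operatorname{Cov}_{Q_\lambda}(u,v)=\frac{r+\lambda(AA'r+BB')}{1+\lambda r}-\frac{\lambda^2AA'r^2}{(1+\lambda r)^2}.$$

Since $|r|\le1/4$, Equation (7) gives $BB'=O(\delta_0)$ with an absolute constant. Irregular strata contribute at most $\zeta$ to the sum in statement 2. Take $\delta_0$ and $\zeta$ to be small constant multiples of $\delta$.

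**$2\Rightarrow3$.** On each stratum, first set $\hat\pi=\mathbb P(Z=1\mid S)$ and $\hat\mu_z=\mathbb P(Y=1\mid Z=z,S)$. Then

$$\hat\pi-\pi=-u,\qquad \hat\mu_1-\mu_1=\frac r{\hat\pi}-v,\qquad \hat\mu_0-\mu_0=-\frac r{1-\hat\pi}-v .$$

By the Cauchy–Schwarz inequality, the conditional product error is at most $(2+2/\eta)\sqrt{BB'}$. Use statement 2 with accuracy $(\eta\delta/8)^2$. Jensen's inequality then bounds the total product error by $\delta/2$. Replacing the stratum rates by estimates from a polynomial fresh sample adds at most $\delta/2$ with high probability.

**$3\Rightarrow1$.** Clip $\hat\pi$ to $[\eta,1-\eta]$ and each $\hat\mu_z$ to $[0,1]$. This increases none of the errors. The augmented weighting statistic of Robins et al. (1994),

$$\hat\mu_1-\hat\mu_0+\frac{Z(Y-\hat\mu_1)}{\hat\pi}-\frac{(1-Z)(Y-\hat\mu_0)}{1-\hat\pi},$$

is $O(1/\eta)$ in absolute value. Its bias is

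$$\mathbb E_Q\Big[(\hat\pi-\pi)\Big(\frac{\hat\mu_1-\mu_1}{\hat\pi}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi}\Big)\Big].$$

With product error at most $\eta\delta/8$, the bias is at most $\delta/8$ in absolute value. Average the statistic over fresh records and compare the result with $\delta/2$. ∎

## References

Balakrishnan, S., Kennedy, E. H., & Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bhattacharyya, A., Gayen, S., Kandasamy, S., Raval, V., & Vinodchandran, N. V. (2022). Efficient inference of interventional distributions. arXiv:2107.11712.

Cai, Y., Kalavasis, A., Mamali, K., Mehrotra, A., & Zampetakis, M. (2025). What makes treatment effects identifiable? arXiv:2506.04194.

Casacuberta, S., Dwork, C., & Vadhan, S. (2024). Complexity-theoretic implications of multicalibration. *STOC*.

Chernozhukov, V., et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.

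Cochran, W. G. (1968). The effectiveness of adjustment by subclassification in removing bias in observational studies. *Biometrics*.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N., & Yona, G. (2021). Outcome indistinguishability. *STOC*.

Gu, Y., Yin, Q., Cai, T., & Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O., & Rothblum, G. N. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.

Imbens, G. W., & Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*.

Ishai, Y., Korb, A., Lou, P., & Sahai, A. (2022). Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation. *CRYPTO*.

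Jin, J., & Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. Preprint.

Kearns, M. J., & Schapire, R. E. (1994). Efficient distribution-free learning of probabilistic concepts. *JCSS*.

Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., & Reingold, O. (2022). Universal adaptability: Target-independent inference that competes with propensity scoring. *PNAS*.

Kong, W., & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kothari, P. K., & Livni, R. (2018). Improper learning by refuting. *ITCS*.

Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.

Robins, J. M., Rotnitzky, A., & Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA*.

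Rosenbaum, P. R., & Rubin, D. B. (1984). Reducing bias in observational studies using subclassification on the propensity score. *JASA*.

Shah, R. D., & Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*.

Wei, M., Jha, S., & Page, D. (2025). Probably approximately correct causal analysis. Revised as *PAC-causal learnability: From identification to finite-sample guarantees*, arXiv:2507.18903.

Yao, A. C. (1982). Theory and applications of trapdoor functions. *FOCS*.
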